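# When Can Softmax Attention Be Integrated Out? A Sharp JoMA Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JoMA theorem of Tian et al. (2024) expresses attention logits as a quadratic function of the lower MLP weights. For softmax attention it needs two hypotheses on the training trajectory, and we show that one of them forces the attention to stay frozen. We remove both and determine the resulting error. For a stationary output gradient and a homogeneous MLP of any depth, the quadratic law holds with error at most $u+4u^2$, where $u=\eta(e^s-1)$. Here $s$ is the growth of half the squared norm of the lower MLP layer, and $\eta$ depends on the data and the start of training. Conversely, every formula in the MLP weights and the context distribution has worst-case error at least $\log(1+u)$. The quadratic law is thus minimax optimal, including the leading constant, and softmax attention can be integrated out exactly up to $s=\log(1/\eta)+O(1)$. We extend the law to layer-wise training with smooth losses, derive winner-take-all dynamics for softmax, and prove a sharp logarithmic bound on the logits at late times.

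## 1 Introduction

A Transformer block trains its self-attention and its MLP together, and each changes the gradient that the other receives. The JoMA framework (Tian et al., 2024) removes this coupling with a first integral. For unnormalized exp attention and zero initialization, the logits $z$ and the lower MLP weights $v_k$ satisfy $z=\frac12\sum_k v_k^2$, with squares taken entrywise. Only the MLP then remains to be analyzed.

Transformers, however, use softmax. For softmax, the main theorem of that paper (its Theorem 1) gives
$$z=\tfrac12\sum_k\big(v_k^2-\|v_k\|^2\,\bar b\big)+\text{const}. \tag{1}$$
It assumes that the mean attention vector $\bar b$ is constant in time, and that attention is uncorrelated with the gradient signal. We show that the first hypothesis alone implies $\dot z=0$. So the following question is still open whenever the attention learns anything:

*Is softmax attention determined by the MLP weights, how accurately, and for how long?*

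In this paper we answer it in the same model, without either hypothesis. Theorem 1 bounds the error of the quadratic law for any activation and any backpropagated gradient. Under the stationarity assumption of JoMA and homogeneous activations, the bound becomes the explicit function $u+4u^2$ of the current weight norm. Theorem 2 shows that no other formula has worst-case error below $\log(1+u)$. An exact law is therefore impossible, and our error term is optimal to first order.

The range of validity allows large changes in attention. If one informative token hides in a diffuse context of length $T$, the law follows its logit up to $(1-o(1))\log T$, the scale at which this token takes over the context.

The difficulty is that the normalization term is quadratic in the attention scores, so a direct estimate grows like $e^{2s}$ and loses half of the range. We recover the other half from an energy inequality. Motion of the logits forces the MLP to accelerate, which leaves less time for the error to accumulate.

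We also treat losses such as cross-entropy (Sec. 4), and ask what replaces the quadratic law once it ends (Sec. 5). On every dataset the logits grow at most logarithmically in $s$, and we find the best possible coefficients.

### 1.1 Related Work

**Conservation laws.** Homogeneous networks conserve differences of squared layer norms (Du et al., 2018), an instance of the link between symmetries and invariants (Kunin et al., 2021). Marcotte et al. (2025) classify the conservation laws of a single attention head, and Tran et al. (2026) treat multi-head attention. Their attention laws balance query against key matrices and value against output matrices. They do not relate the logits to the weights that follow the softmax. To our knowledge, Eqn. 1 is the only earlier law of that kind stated for general data.

**Dynamics of softmax attention.** Tian et al. (2023) and Tarzanagh et al. (2023) show that attention becomes sparse in one-layer models. Varre et al. (2026) train a value matrix jointly with a single softmax vector, and prove convergence to a one-hot vector under logistic loss. Zucchet et al. (2025) and Vashisht and Ramaswamy (2026) use symmetric data to reduce joint training to a few scalar variables. The former estimate the length of the initial plateau by linearization. We allow an arbitrary finite set of contexts, each with its own normalizer.

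**Techniques.** Our Lemma 2 adapts the normalized-margin computation of Lyu and Li (2020). We keep the term contributed by the non-homogeneous parameter $z$ and use it to offset the softmax normalization. The question in Sec. 5 resembles that of the highest attainable Elo rating (Shah, 2022), where transfers across a large gap are also exponentially small.

## 2 Problem Setting

We use the model of Tian et al. (2024), with $M\ge2$ contextual tokens, one query token, orthonormal embeddings and $K$ hidden nodes. The symbol $\mathbb E$ denotes expectation over a fixed finite training set. Norms $\|\cdot\|$ of vectors are Euclidean.

**Inputs and attention.** Each sample has a token frequency vector $x\ge0$ with $\mathbf 1^\top x=1$. Given logits $z\in\mathbb R^M$, its attention vector is
$$b=x\circ e^z/A,\qquad A=x^\top e^z .$$
We take $z(0)=0$. Other initial logits reduce to this case by replacing $x$ with $b(0)$ and $z$ with $z-z(0)$.

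**Model weights.** Let $V=[v_1,\dots,v_K]\in\mathbb R^{M\times K}$ hold the lower MLP weights in the basis of contextual embeddings. We write $V_l\in\mathbb R^K$ for its $l$-th row. Through the residual connection, the weights along the query embedding act as a bias $\xi\in\mathbb R^K$. The pre-activation is $p=V^\top b+\xi$, and $W_1=(V^\top,\xi)$ is the whole lower layer.

**Training dynamics.** Let $\gamma\in\mathbb R^K$ be the ascent direction backpropagated to $p$. In the notation of JoMA, $\gamma_k=g_{h_k}h_k'$. The dynamics is
$$\dot V=\mathbb E[b\gamma^\top],\qquad \dot\xi=\mathbb E[\gamma],\qquad \dot z=\mathbb E\big[(\operatorname{diag}(b)-bb^\top)V\gamma\big]. \tag{2}$$
In general we only require $\gamma$ to be measurable and locally bounded in time. Solutions are then locally Lipschitz, and Eqn. 2 holds almost everywhere. Note that $\mathbf 1^\top z=0$ throughout.

**Assumption 1 (Stationary output gradient).** *The MLP has $D\ge1$ layers and output $h=\phi_D(W_D\cdots\phi_2(W_2\phi_1(p)))$. Each $\phi_j$ is the identity, ReLU or leaky ReLU, with slopes in $[0,1]$ and any choice $\phi_j'(0)\in[0,1]$ at a kink. All of $z,W_1,\dots,W_D$ follow gradient ascent on $\mathcal F=\mathbb E\langle g,h\rangle$, where $g$ depends on the sample but not on time. With $\Pi=\prod_j\|W_j\|_F$, we have $\Pi>0$ for small $t>0$ and*
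$$\sigma:=\liminf_{t\downarrow0}\mathcal F(t)/\Pi(t)>0 .$$

For $D=1$, $\mathcal F$ is the objective that Tian et al. (2024, Appendix A.1) give as the equivalent form of their stationarity assumption. For $D\ge2$ the upper layers are trained too, so the gradient reaching the hidden nodes is not stationary. The condition $\sigma>0$ says that training starts with positive normalized correlation.

**The linear case.** Everything proved under Assumption 1 also holds without the residual connection, that is, with $\xi\equiv0$ and $W_1=V^\top$. By the *linear case* we mean $D=1$, identity activation and zero initialization. There $\xi$ does not affect $(V,z)$, so we take $W_1=V^\top$. Since $V=t\Delta+o(t)$ with $\Delta:=\mathbb E[xg^\top]$, we have $\sigma=\|\Delta\|_F$.

## 3 JoMA for Softmax Attention

We first explain why the hypotheses behind Eqn. 1 must be removed.

**Proposition 1 (Constant mean attention is frozen attention).** *If $\bar b=\mathbb E[b]$ is constant on a time interval, then so is $z$.*

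We measure the failure of the quadratic law by the *defect*
$$c(t):=z(t)-\tfrac12\sum_k\big(v_k^2(t)-v_k^2(0)\big),$$
and write $\Lambda(t):=\frac12\max_l\|V_l(t)\|^2$.

**Theorem 1 (Softmax JoMA).** *Every solution of Eqn. 2 satisfies the following.*

- ***Arbitrary activation and gradient.*** *Let*
$$J(t)=\int_0^t e^{2\Lambda(\tau)+2\Lambda(0)}\,\big\|\mathbb E[\|\gamma\|xx^\top]\big\|_{\rm op}\,\|V\|_F\,d\tau .$$
*Then $\|c(t)\|\le2J(t)$ whenever $J(t)\le\frac14$.*

- ***Stationary output gradient.*** *Under Assumption 1, let*
$$s=\tfrac12\big(\|W_1(t)\|_F^2-\|W_1(0)\|_F^2\big),\qquad \eta=\frac{e^{2\Lambda(0)}}{\sigma}\big\|\mathbb E[\|g\|xx^\top]\big\|_{\rm op},\qquad u=\eta(e^s-1).$$
*Then for all $t\ge0$,*
$$\Big\|z(t)-\tfrac12\sum_k\big(v_k^2(t)-v_k^2(0)\big)\Big\|\le u+4u^2. \tag{3}$$

**Remarks.** Neither bound assumes anything about the attention trajectory. The constants in Eqn. 3 do not depend on vocabulary size, context length, width or depth.

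The parameter $\eta$ compares the concentration of the contexts with the strength of the signal. As an example, take the linear case with $K=1$, two equally likely labels $g=\pm1$, and contexts of length $T$. Token 1 occurs once if $g=1$ and never otherwise. The other positions are uniform over $N\ge T^2$ background tokens. The background part $\tilde x$ satisfies $\tilde x\tilde x^\top\preceq\operatorname{diag}(\tilde x)$, which gives $\|\mathbb E[xx^\top]\|_{\rm op}\le2/T^2$. Also $\sigma\ge1/(2T)$. Hence $\eta\le4/T$ in this *needle example*.

One might hope that a correction term, such as the one in Eqn. 1, reduces the error. In the worst case none does.

**Theorem 2 (Optimality).** *Fix $\eta\in(0,1)$ and $s>0$, and let $u=\eta(e^s-1)$. There are two problems in the linear case, with $K=1$, the same distribution of $x$, and parameter at most $\eta$, with the following property. In both, $\xi\equiv0$ and $V$ moves outward along the same ray. When $\frac12\|V\|_F^2=s$, their logits satisfy*
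$$z_1^+-z_1^-\ge2\log(1+u).$$

**Remarks.** Consider any predictor $\hat z$ that sees the distribution of $x$ and the curve traced so far by the MLP weights, without its time parametrization. Both the quadratic law and Eqn. 1, with its constant $\bar b=\mathbb E[x]$, are of this form. Such a predictor gives the same answer on the two problems. Taking the supremum over problems satisfying Assumption 1 with parameter at most $\eta$, we obtain at level $s$
$$\log(1+u)\ \le\ \inf_{\hat z}\ \sup\ \|z-\hat z\|\ \le\ u+4u^2. \tag{4}$$
So the minimax error is $u+O(u^2)$, and the quadratic law attains it. As $\eta\to0$, the minimax error vanishes if and only if $s-\log(1/\eta)\to-\infty$. It diverges if $s-\log(1/\eta)\to+\infty$.

The same construction explains why the first item of Theorem 1 involves the history of training. With a time-dependent gradient, the weights can return to zero while $z\ne0$ (Appendix A.3).

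### 3.1 Linear activations: winner-take-all under softmax

For exp attention and one hidden node, Tian et al. (2024, Theorem 2) integrate the MLP dynamics with the error function. Theorem 1 carries this conclusion over to softmax, for any width. Suppose $\|g\|\le G$. In this subsection and in Sec. 4 we use
$$\lambda=\|\mathbb E[xx^\top]\|_{\rm op},\quad \sigma=\|\Delta\|_F,\quad \eta=G\lambda/\sigma,\quad s=\tfrac12\|V\|_F^2,\quad u=\eta(e^s-1). \tag{5}$$
In the linear case this can only increase $\eta$, so Eqn. 3 remains true. Let $\Delta_l$ denote the rows of $\Delta$.

**Theorem 3 (Winner-take-all).** *Fix $G$ and $\alpha\in(0,1)$. Consider a family of problems in the linear case with $\eta\to0$, $\|\Delta_1\|\ge\alpha\sigma$, and $\|\Delta_l\|\le(1-\alpha)\|\Delta_1\|$ for $l\neq1$. Then $s$ first reaches $s_*=\log(1/\eta)-\log\log(1/\eta)$ at time*
$$t_*=(1+o(1))\sqrt{\pi/2}\,\big/\,\|\Delta_1\|.$$
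*Uniformly over $l$ and $t\le t_*$,*
$$\operatorname{erf}\big(\|V_l(t)\|/\sqrt2\big)=\sqrt{2/\pi}\,\|\Delta_l\|\,t+o(1),\qquad z_l(t)=\tfrac12\|V_l(t)\|^2+o(1).$$
*Moreover, $z_1(t_*)=s_*-O(1)$, while all other logits are $O(1)$.*

**Remarks.** The range of Theorem 1 is thus actually used. One logit diverges while the absolute error of the quadratic law tends to zero. In the needle example, the logit of the needle reaches $\log T-\log\log T-O(1)$ at time $(1+o(1))\sqrt{2\pi}\,T$.

## 4 Training Dynamics under Nonlinear Losses

With a loss such as cross-entropy, the gradient changes even if the upper layers are frozen. The activation may also fail to be homogeneous. The sharp estimate survives if training starts from the best context-free prediction.

**Assumption 2 (Layer-wise training).** *For sample $i$, $\gamma=-\nabla\ell_i(p)$, where $\ell_i$ combines the activation, the frozen upper layers and the loss. Each $\nabla\ell_i$ is $L$-Lipschitz and has norm at most $G$. Initially $V=0$ and $\xi=\xi_0$. The mean loss $\bar\ell=\mathbb E[\ell_i]$ satisfies $\nabla\bar\ell(\xi_0)=0$ and, for some $\mu>0$,*
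$$\langle\nabla\bar\ell(\xi_0+y),y\rangle\ge\mu\|y\|^2$$
*for all $y$ with $\|y\|\le1$ in the span of all the gradients $\nabla\ell_i(p)$. Finally, $\Delta:=\mathbb E[x\gamma(0)^\top]\ne0$.*

For example, cross-entropy applied to $p$ satisfies the conditions on the loss, with $\xi_0$ the vector of log class probabilities. For balanced classes one can take $\xi_0=0$.

**Theorem 4 (Softmax JoMA without stationarity).** *Under Assumption 2, use the notation of Eqn. 5 and let $\varepsilon=\eta\|V\|_Fe^s$. There is $C=C(G,L,\mu)$ such that, until $\varepsilon$ first reaches $1/C$,*
$$\Big\|z-\tfrac12\sum_kv_k^2\Big\|\le(1+C\varepsilon)\,u .$$
*Theorem 3 also holds with the linear case replaced by Assumption 2, for fixed $G,L,\mu$.*

**Remarks.** The leading constant is again 1. The range is $s\le\log(1/\eta)-\frac12\log\log(1/\eta)-O(1)$.

## 5 What Happens after the Quadratic Law Ends?

Beyond $s=\log(1/\eta)$, Theorem 2 rules out a universal formula for $z$. There is still a universal bound, and it is logarithmic. Let $R_k=k(M-k)/2$.

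**Theorem 5 (Logarithmic law).** *Suppose every nonzero entry of $x$ is at least $1/T$, as for contexts of length at most $T$. For every solution of Eqn. 2 and every set $I$ of $k$ tokens,*
$$\sum_{l\in I}z_l(t)\le R_k\log\Big(1+\frac{3T}{M-1}\int_0^t\|V\|_F\,\mathbb E\|\gamma\|\,d\tau\Big).$$
*Under Assumption 1 the integral is at most $s\,\mathbb E\|g\|/\sigma$.*

*The coefficients $R_k$ are simultaneously optimal. For every $M$, there is a problem in the linear case in which $s\to\infty$ and*
$$z_l=\frac{M+1-2l}{2}\log s+O(1),\qquad l=1,\dots,M .$$

**Remarks.** On a fixed dataset under Assumption 1, it follows that $\|z\|_\infty\le\frac{M-1}2\log(1+s)+O(1)$. In Theorem 3, the winning logit therefore first grows like $s$ and eventually at most like $\log s$. The exp-attention dynamics diverges in finite time. For softmax, that time instead marks, to leading order, the end of the range covered by Theorem 3.

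## 6 Discussion

**Where the bounds are informative.** The range of Eqn. 3 is long when $\eta$ is small, as happens when the initial attention is diffuse and the signal is not too weak. If $\eta$ is of order one, Theorem 2 shows that every predictor already has worst-case error of order one at $s=1$. The two sides of Eqn. 4 agree to first order as $u\to0$. We do not determine the growth rate of the minimax error for large $u$.

**Limits of the model.** We keep the idealizations of JoMA: one query, fixed orthonormal embeddings, freely parametrized logits, and gradient flow. Trained embeddings and factorized query and key matrices are not covered.

## 7 Conclusion

The softmax case of JoMA holds without hypotheses on the attention trajectory, up to an explicit error. Under a stationary output gradient this error is minimax optimal to first order, and it identifies $s=\log(1/\eta)$ as the limit up to which the MLP weights determine the attention. At later times the logits obey a sharp logarithmic bound.

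## Appendix A. Proofs

Differential statements hold almost everywhere. We use the following fact several times. If $f=\max_jf_j$ for finitely many locally Lipschitz functions, then at almost every time $\dot f=\dot f_j$ for every maximizing $j$. Indeed, $f-f_j$ has a minimum at such a time.

Let $\omega=\max_lz_l-\min_lz_l$, so that $b_l\le e^\omega x_l$. A prime on a time-dependent quantity denotes $d/ds$.

### A.1 Two lemmas

**Lemma 1 (Speed of the defect).** $\ \|\dot c\|\le e^{2\omega}\,\|\mathbb E[\|\gamma\|xx^\top]\|_{\rm op}\,\|V\|_F$.

*Proof.* Since $\frac{d}{dt}\frac12\|V_l\|^2=\mathbb E[b_l\langle V_l,\gamma\rangle]$, Eqn. 2 gives
$$\dot c=-\mathbb E\big[b\,\langle V^\top b,\gamma\rangle\big].$$
Hence $|\dot c_l|\le e^{2\omega}\sum_j\mathbb E[\|\gamma\|x_lx_j]\,\|V_j\|$. The vector $(\|V_j\|)_j$ has norm $\|V\|_F$, and the claim follows. ∎

**Lemma 2 (Moving logits accelerate the MLP).** *Under Assumption 1, $\dot s=\mathcal F>0$ for $t>0$. The function $\psi=\log\big(\mathcal F/(\sigma\Pi)\big)$ satisfies*
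$$\psi(s)\ge\int_0^s\|z'\|^2 .$$

*Proof.* Every pre-activation is locally Lipschitz in time, and its derivative vanishes almost everywhere on its zero set. The chain rule therefore holds for any choice of $\phi_j'(0)$, and
$$\dot{\mathcal F}=\|\dot z\|^2+\sum_j\|\dot W_j\|_F^2 .$$
As $\mathcal F>0$ for small $t>0$, it stays positive.

Let $r_j=\|W_j\|_F$. The identity $\phi_j(y)=y\phi_j'(y)$, applied through the layers, gives $r_j\dot r_j=\langle W_j,\dot W_j\rangle=\mathcal F$ for each $j$. In particular $\dot s=\mathcal F$ and $\dot r_j/r_j=\dot r_j^2/\mathcal F$. Since $|\dot r_j|\le\|\dot W_j\|_F$,
$$\dot\psi=\frac{\|\dot z\|^2+\sum_j\big(\|\dot W_j\|_F^2-\dot r_j^2\big)}{\mathcal F}\ge\frac{\|\dot z\|^2}{\dot s}.$$
Thus $\psi'\ge\|z'\|^2$. The number $\sigma$ is finite because $\mathcal F\le\sqrt2\,\Pi\,\mathbb E\|g\|$. Monotonicity of $\psi$ and the definition of $\sigma$ give $\psi(0+)=0$. Integrating proves the claim. ∎

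### A.2 Softmax JoMA (Sec. 3)

**Proof of Proposition 1.** Let $P=\operatorname{diag}(b)-bb^\top$, which is positive semidefinite. If $\bar b$ is constant, then $\mathbb E[P]\dot z=0$, so $\mathbb E[\dot z^\top P\dot z]=0$. Hence $P\dot z=0$ on every sample. By Eqn. 2,
$$\|\dot z\|^2=\mathbb E[(P\dot z)^\top V\gamma]=0. \qquad ∎$$

**Proof of Theorem 1.** *Arbitrary gradient.* The definition of $c$ gives $\omega\le\Lambda(t)+\Lambda(0)+\sqrt2\|c\|$. By Lemma 1, $\frac d{dt}\|c\|\le e^{3\|c\|}\dot J$. Integrating gives $1-e^{-3\|c\|}\le3J$. For $J\le\frac14$ this yields
$$\|c\|\le-\tfrac13\log(1-3J)\le2J,$$
where the last step uses convexity and $\frac13\log4<\frac12$.

*Stationary gradient.* Backpropagation gives $\|\gamma\|\le\|g\|\,r_2\cdots r_D$. Also $\|V\|_F\le r_1$ and $\dot s=\sigma\Pi e^\psi$. Lemma 1 therefore becomes
$$\|c'\|\le\eta\,e^{-2\Lambda(0)}\,e^{2\omega-\psi}. \tag{6}$$

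Write $\omega=y+n$, with $y=\max_lz_l$ and $n=-\min_lz_l$. The definition of $c$ gives $n\le\Lambda(0)+\|c\|$. Since $M\ge2$, the maximum and the minimum can be taken at different coordinates, so $\|z'\|^2\ge y'^2+n'^2$. For any $0\le s_1\le s$, Lemma 2 and the inequality $2a-a^2\le1$ give
$$2\omega(s)-\psi(s)\le\int_0^s(2y'-y'^2)+2n(s_1)+\int_{s_1}^s(2n'-n'^2)\le2s-s_1+2n(s_1).$$
Combining this with Eqn. 6,
$$\|c'(s)\|\le\eta\exp\big(2s-s_1+2\|c(s_1)\|\big). \tag{7}$$

First take $s_1=s$. Then $\|c\|'\le\eta e^se^{2\|c\|}$, so $1-e^{-2\|c\|}\le2u$. For $u\le\frac14$ we obtain
$$\|c\|\le-\tfrac12\log(1-2u)\le u+2u^2 .$$

For $u>\frac14$, choose $s_1<s$ with $\eta(e^{s_1}-1)=\frac14$. Then $e^{2\|c(s_1)\|}\le2$. Integrating Eqn. 7 from $s_1$ to $s$ gives
$$\|c(s)\|\le\tfrac12\log2+\eta e^{-s_1}(e^{2s}-e^{2s_1})=\tfrac12\log2+\big(u-\tfrac14\big)\frac{2\eta+u+\frac14}{\eta+\frac14}.$$
The last fraction is at most $\max(2,4u+1)=4u+1$. Hence $\|c\|\le\frac12\log2-\frac14+4u^2\le u+4u^2$. ∎

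### A.3 Optimality (Sec. 3)

**Proof of Theorem 2.** *Construction.* Fix $a$ with $|a|<\eta$. Let $\epsilon>0$ be small, $N=\lceil\epsilon^{-4}\rceil$ and $M=N+1$. There are three equally likely samples. In sample $i$, token 1 has frequency $\chi_i$, where
$$(\chi_0,\chi_1,\chi_2)=(0,\epsilon^2,\epsilon),$$
and each other token has frequency $(1-\chi_i)/N$. This distribution does not depend on $a$. Give sample $i$ the gradient $g=3q_i$, where
$$q_2=-a\epsilon^{-2},\qquad q_1=\epsilon^{-2}+a\epsilon^{-3},\qquad q_0=-q_1-q_2 .$$
Then $\sum q_i=0$ and $\sum q_i\chi_i=1$. As $\epsilon\to0$,
$$\sum q_i\chi_i^2\to-a,\qquad \sum|q_i|\chi_i^2\to|a|,\qquad \sum|q_i|\chi_i^3\to0,\qquad \frac1N\sum|q_i|\to0. \tag{8}$$
It follows that $\Delta=(1,-1/N,\dots,-1/N)^\top$ and $\sigma^2=\nu:=1+1/N$. Bounding the operator norm by the trace, the parameter of this problem is at most $\sum|q_i|(\chi_i^2+1/N)$. This is below $\eta$ for small $\epsilon$.

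*Reduction to one equation.* Since $\mathbb E[g]=0$, we have $\xi\equiv0$ and $\mathbf 1^\top V=0$. Also $\mathbf 1^\top z=0$. By symmetry among the last $N$ tokens and uniqueness of solutions, $V=V_1\Delta$ and $z=z_1\Delta$. Define
$$F_\epsilon(\zeta)=\sum_iq_i\frac{\chi_ie^\zeta}{1+\chi_i(e^\zeta-1)} .$$
Eqn. 2 becomes
$$\dot V_1=F_\epsilon(\nu z_1),\qquad \dot z_1=\nu V_1F_\epsilon'(\nu z_1),\qquad s=\nu V_1^2/2 .$$
We have $\dot V_1(0)=1$, and Lemma 2 gives $\frac d{dt}\|V\|_F\ge\sigma$. So $V_1$ increases to infinity, and $V$ follows a ray that does not depend on $a$. Along it,
$$\frac{dz_1}{ds}=\frac{F_\epsilon'(\nu z_1)}{F_\epsilon(\nu z_1)},\qquad z_1(0)=0 .$$

*The limit.* Expand in $\chi_i$ and use Eqn. 8. Then $F_\epsilon$ converges, locally uniformly with its derivatives, to $F(\zeta)=e^\zeta(1-a+ae^\zeta)$. The limiting equation is
$$\zeta'=1+\frac{ae^\zeta}{1-a+ae^\zeta},\qquad\zeta(0)=0 .$$
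Put $Q=\sqrt{1-a^2+a^2e^{2s}}$. The solution is
$$\zeta_a(s)=s+\log\frac{Q+ae^s}{1+a}.$$
To verify this, note that $\zeta_a'=1+ae^s/Q$. The identity $(Q+ae^s)(Q-ae^s)=1-a^2$ gives $1-a+ae^{\zeta_a}=e^{\zeta_a-s}Q$, so the equation holds. It also shows that $F>0$ along the solution. By continuous dependence, $z_1(s)\to\zeta_a(s)$ as $\epsilon\to0$.

For $a>0$, the substitution $y=a(e^\tau-1)$ gives
$$\zeta_a(s)-\zeta_{-a}(s)=2\int_0^s\frac{ae^\tau}{Q(\tau)}\,d\tau=2\int_0^{a(e^s-1)}\frac{dy}{\sqrt{1+2ay+y^2}} .$$
At $a=\eta<1$, this is strictly larger than $2\int_0^u\frac{dy}{1+y}=2\log(1+u)$. Choose $a<\eta$ close to $\eta$, and then $\epsilon$ small. The problems with parameters $\pm a$ have all the required properties. ∎

**Remarks.** Fix these two problems, with gradients $g^\pm$ and $\epsilon$ small. Their initial slopes $dz_1/ds$ are close to $1\pm a$, and hence differ. Train with $g^+$ up to a small level $s$, and then with $-g^-$. The second phase solves the equation of the second problem backward in $s$, from a point that is not on its solution through the origin. By uniqueness, it reaches $V=0$ with $z\ne0$.

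### A.4 Winner-take-all (Sec. 3.1)

Write $r=\|V\|_F$ and $\|y\|_{L^2}=(\mathbb E\|y\|^2)^{1/2}$. For any random vector $y$,
$$\|\mathbb E[xy^\top]\|_F\le\sqrt\lambda\,\|y\|_{L^2}. \tag{9}$$
This follows by pairing with a matrix $Y$ of unit Frobenius norm, since $\mathbb E\|Y^\top x\|^2\le\lambda$. In particular $\sigma\le G\sqrt\lambda$, and so $\sqrt\lambda\le\eta$.

**Proof of Theorem 3.** Let $t_*\le\infty$ be the first time at which $s=s_*$, and put
$$\delta=\eta(1+\sqrt{2s_*})e^{s_*}\to0 .$$
We use only the following three facts, valid up to $t_*$:
$$\|\gamma\|\le G,\qquad \|c\|=O(\delta),\qquad \|\gamma-\gamma(0)\|_{L^2}=O(\sqrt\lambda\,re^s). \tag{10}$$
The second is Theorem 1. The third is trivial here, because $\gamma=g$.

*The normalizer stays near 1.* We have $z_l\ge-\|c\|$, so $A\ge e^{-\|c\|}$. Also $\|z\|\le s+\|c\|$, and the power series gives $\|e^z-\mathbf 1\|\le e^{\|z\|}-1$. Since $A-1=x^\top(e^z-\mathbf 1)$, we get $\|A-1\|_{L^2}=O(\sqrt\lambda e^s)$. Write
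$$\dot V_l=e^{z_l}(\Delta_l+E_l),\qquad E=\mathbb E\big[x(\gamma/A-\gamma(0))^\top\big].$$
By Eqns. 9 and 10, $\|E\|_F=O(\lambda(1+r)e^s)=O(\delta\sigma)$.

*Integration.* Let $\Phi(y)=\int_0^ye^{-\tau^2/2}d\tau=\sqrt{\pi/2}\operatorname{erf}(y/\sqrt2)$. Since $z_l=\frac12\|V_l\|^2+c_l$, every token satisfies
$$\Phi(\|V_l(t)\|)\le(1+o(1))\int_0^t\big(\|\Delta_l\|+\|E_l\|\big)\,d\tau. \tag{11}$$

Suppose $\|\Delta_l\|\ge\sqrt\delta\,\sigma$. Then $\dot V_l$ stays in a convex cone of angle $O(\sqrt\delta)$ around $\Delta_l$, and so does $V_l$. Hence $\frac d{dt}\|V_l\|=(1+o(1))e^{z_l}\|\Delta_l\|$, and
$$\Phi(\|V_l(t)\|)=(1+o(1))\|\Delta_l\|\,t. \tag{12}$$
This applies to $l=1$. As $\Phi<\sqrt{\pi/2}$, we get $t_*\le(1+o(1))\sqrt{\pi/2}/\|\Delta_1\|=O(1/\sigma)$. For tokens with $\|\Delta_l\|<\sqrt\delta\sigma$, both $\|\Delta_l\|t$ and the right side of Eqn. 11 are then $o(1)$. This proves the error-function formula for all $l$.

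*The winner.* For $l\ne1$, the gap condition gives $\Phi(\|V_l\|)\le(1-\alpha/2)\sqrt{\pi/2}$ once $\eta$ is small. Thus $\|V_l\|\le C_\alpha\Phi(\|V_l\|)$. By Eqn. 11 and Minkowski's inequality,
$$\sum_{l\ne1}\|V_l\|^2=O(\sigma^2t_*^2)=O(1).$$
Therefore $\frac12\|V_1(t_*)\|^2=s_*-O(1)\to\infty$. Eqn. 12 now gives the asymptotics of $t_*$, and $\|c\|=o(1)$ gives the claims about the logits. ∎

### A.5 Nonlinear losses (Sec. 4)

**Proof of Theorem 4.** Translate so that $\xi_0=0$. Constants $C$ depend only on $G,L,\mu$ and may change from line to line. Let $r=\|V\|_F$ and $\bar\omega(t)=\max_{\tau\le t}\omega(\tau)$. Define
$$\mathcal F=\mathbb E[\ell_i(0)-\ell_i(p)],\qquad \psi=\log\frac{\mathcal F}{\sigma r},\qquad \kappa=\frac{\dot s}{\mathcal F}.$$
At time zero, $\dot V=\Delta$, $\dot z=0$ and $\dot\xi=0$. So $r\sim\sigma t$ and $\mathcal F\sim\dot s\sim\sigma^2t$, which gives $\psi(0+)=0$ and $\kappa(0+)=1$. Hence the conditions
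$$\|c\|\le1,\qquad\|\xi\|\le1,\qquad\kappa\ge\tfrac12,\qquad 2\bar\omega-\psi\le s+1 \tag{13}$$
hold strictly for small $t$. We show that, on any initial interval where they hold and $\varepsilon$ is small enough, they hold strictly. By continuity they then persist.

*Step 1: the pre-activations are small.* On such an interval $s$ increases, and $\bar\omega\le s+2$. Put $B=\sqrt\lambda\,re^{\bar\omega}$. This quantity is nondecreasing, and $B\le e^2\varepsilon$ because $\sqrt\lambda\le\eta$. From $b\le e^\omega x$ we get $\|V^\top b\|_{L^2}\le B$.

The vector $\xi$ stays in the span of the gradients, and $\|\dot\xi+\nabla\bar\ell(\xi)\|\le LB$. By Assumption 2, $\frac d{dt}\|\xi\|\le-\mu\|\xi\|+LB$. Therefore
$$\|\xi\|\le LB/\mu\le C\varepsilon,\qquad \|p\|_{L^2}\le CB. \tag{14}$$

*Step 2: approximate homogeneity.* We have $\dot s=\mathbb E\langle\gamma,V^\top b\rangle$ and $\mathbb E[\gamma(0)]=0$. By smoothness and Eqn. 14, both $\dot s$ and $\mathcal F$ are within $CB^2$ of $\mathbb E\langle\gamma(0),V^\top b\rangle$. Using Eqn. 13,
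$$|1-\kappa|\le\frac{C\lambda r^2e^{2\bar\omega}}{\sigma re^\psi}\le C\varepsilon. \tag{15}$$

*Step 3: a first bound on the defect.* Lemma 1 and $\dot s=\kappa\sigma re^\psi$ give
$$\|c'\|\le\eta\,e^{2\bar\omega-\psi}/\kappa. \tag{16}$$
By Eqn. 13, $\|c\|\le2eu$. Since $1-e^{-s}\le\sqrt{2s}=r$, we have $u\le\varepsilon$. So $\|c\|\le C\varepsilon$.

*Step 4: the energy inequality.* Gradient flow gives $\dot{\mathcal F}\ge\|\dot z\|^2+\dot r^2$. Dividing $\dot\psi=\dot{\mathcal F}/\mathcal F-\dot r/r$ by $\dot s=r\dot r$ yields
$$\psi'\ge\kappa\|z'\|^2+(\kappa-1)/r^2 .$$
Since $\max_lz_l\le\|z\|$ and $-\min_lz_l\le\|c\|$, we also have $\bar\omega\le\int_0^s\|z'\|+C\varepsilon$. Using $2a-\kappa a^2\le1/\kappa$ and Eqn. 15,
$$2\bar\omega-\psi\le\int_0^s\Big(\frac1\kappa+\frac{|1-\kappa|}{r^2}\Big)+C\varepsilon\le s+C\int_0^s\varepsilon\,(1+r^{-2})+C\varepsilon .$$
As $r'=1/r$, the last integrand equals $\varepsilon'$. Hence $2\bar\omega-\psi\le s+C\varepsilon$.

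All four conditions in Eqn. 13 are therefore strict when $\varepsilon$ is below a constant depending only on $G,L,\mu$. Eqn. 16 now improves to $\|c'\|\le(1+C\varepsilon)\eta e^s$. Since $\varepsilon$ increases, integration gives $\|c\|\le(1+C\varepsilon)u$.

Finally, $\varepsilon\le\delta\to0$ while $s\le s_*$, and $\|\gamma-\gamma(0)\|_{L^2}\le L\|p\|_{L^2}\le C\sqrt\lambda\,re^s$. So Eqn. 10 holds, and the proof of Theorem 3 applies. ∎

### A.6 The logarithmic law (Sec. 5)

**Proof of Theorem 5.** *Upper bound.* Write $z(I)=\sum_{l\in I}z_l$, and similarly $b(I)$ and $x(I)$. Let
$$H=\max_{0<|I|<M}z(I)/R_{|I|},$$
so that $H(0)=0$. The inequality $z(I)\le HR_{|I|}$ also holds for the empty and the full set, where both sides vanish.

Let $I$ be a maximizer, of size $k$. For $l\in I$ and $j\notin I$, comparison with $I\setminus\{l\}$ and $I\cup\{j\}$ gives
$$z_l\ge H(R_k-R_{k-1}),\qquad z_j\le H(R_{k+1}-R_k).$$
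Since $2R_k-R_{k-1}-R_{k+1}=1$, we get $z_l-z_j\ge H$.

On a sample with $x(I)=0$, the product $b(I)b(I^c)$ vanishes. On any other sample $x(I)\ge1/T$, so
$$b(I)b(I^c)\le b(I^c)/b(I)\le Te^{-H}.$$
When Eqn. 2 is summed over $I$, the terms with both indices in $I$ cancel. Thus
$$\dot z(I)=\mathbb E\sum_{l\in I,\,j\notin I}b_lb_j\langle V_l-V_j,\gamma\rangle\le\sqrt2\,Te^{-H}\|V\|_F\,\mathbb E\|\gamma\| .$$
As $R_k\ge(M-1)/2$, this gives $\frac d{dt}e^H\le\frac{3T}{M-1}\|V\|_F\,\mathbb E\|\gamma\|$. Integrating proves the bound.

Under Assumption 1, Lemma 2 gives $\sigma\Pi\le\dot s$. Hence $\|V\|_F\,\mathbb E\|\gamma\|\le\Pi\,\mathbb E\|g\|\le\dot s\,\mathbb E\|g\|/\sigma$, which bounds the integral.

*Sharpness.* Let $K=M-1$ and $T=8M$. Take $K$ equally likely samples. Sample $k$ has $x_k=1-1/T$ and $x_{k+1}=1/T$, and its gradient $g$ is $K$ times the $k$-th basis vector. Let $\beta_k$ be the attention that sample $k$ pays to token $k$. Then $\dot v_k$ is the attention vector of sample $k$, so
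$$\|\dot V\|_F^2=K-2\sum_k\beta_k(1-\beta_k).$$
By Lemma 2, $\|\dot V\|_F\ge\frac d{dt}\|V\|_F\ge\sigma=\|\dot V(0)\|_F$. Therefore $\sum_k\beta_k(1-\beta_k)\le K/T<\frac18$ at all times. By continuity, $\beta_k\ge\frac34$. We also obtain $\sigma t\le\|V\|_F\le\sqrt K\,t$, so $s\asymp t^2$.

The difference $d_k=(v_k)_k-(v_k)_{k+1}$ has derivative $2\beta_k-1$, so $d_k\ge t/2$. Let $Z_k=z_1+\dots+z_k$. Only sample $k$ contributes to $\dot Z_k$, and
$$\dot Z_k=\beta_k(1-\beta_k)d_k=\frac{\beta_k^2\,d_k}{T-1}\,e^{-(z_k-z_{k+1})}\ge\frac{t}{4T}\,e^{-(z_k-z_{k+1})}.$$
Put $H_-=\min_{0<k<M}Z_k/R_k$. At a minimizing $k$,
$$z_k-z_{k+1}=2Z_k-Z_{k-1}-Z_{k+1}\le H_- .$$
Since $R_k\le M^2/8$, we get $\frac d{dt}e^{H_-}\ge2t/(TM^2)$. Hence
$$Z_k\ge R_k\log\big(1+t^2/(TM^2)\big)\quad\text{for all }k .$$
Together with the upper bound and $s\asymp t^2$, this shows $Z_k=R_k\log s+O(1)$. Finally, $z_l=Z_l-Z_{l-1}$ and $R_l-R_{l-1}=(M+1-2l)/2$. ∎
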